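\documentclass[]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=30mm,bottom=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\Large\bf A faster player against a mass of agents:\\ the power law for the captured mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a game, proposed by Bagagiolo, Capuani and Marzufero, in which a mass transported by an $L$-Lipschitz field maximizes the amount of agents within distance $r$ of a single player at time $T$. The velocity of the player lies in a convex body $K\subset\R^d$ with $0\in\inte K$, and that of the agents in $\lambda K$. Suppose that $0<\lambda<1$ and that the initial density is integrable and bounded away from zero near the region from which the player can be reached. We prove that, for $r\le T$ and $L\ge1/T$, the value is comparable to $r^d\min\{L,1/r\}^{d-\kappa}$, with $\kappa=\kappa(K,\lambda)\in\,]0,d[$. For the Euclidean ball, $\kappa-(d-1)\frac{1-\lambda}{1+\lambda}$ lies in $[0,1]$. For every $K$, as $\lambda\to1$, $\kappa\log\frac1{1-\lambda}$ tends to the logarithm of the fractional illumination number of $K$. For $K=[-1,1]$ we compute the value in closed form for every integrable density: in the limit $L\to\infty$ when $\lambda<1$, and for $L\ge\lambda/r$ when $\lambda\ge1$.
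\end{abstract}
\par\smallskip\noindent
\textbf{2020 Mathematics Subject Classification.} Primary: 49N75; Secondary: 49N70; 35Q49; 52C17.

\section{Introduction}

This paper determines how much of a population can be brought close to a single player who is faster than each of its members.

Let $K\subset\R^d$ be compact and convex, with $0$ in its interior, and let $\lambda,L,T>0$. The position $y$ of the player and the density $m$ of the population evolve by
\begin{equation}\label{dyn}
\begin{cases}y'(s)=\alpha(s),\\ y(0)=x,\end{cases}
\qquad
\begin{cases}m_s+\div(\beta m)=0,\\ m(\cdot,0)=\bar m,\end{cases}
\end{equation}
where $0\le\bar m\in L^1(\R^d)$. The controls $\alpha:[0,T]\to K$ and $\beta:\R^d\times[0,T]\to\lambda K$ are Borel, and every $\beta(\cdot,s)$ is $L$-Lipschitz. Writing $B(\xi,r)$ for the closed Euclidean ball, the player minimizes and the mass maximizes
\[
J_r(\alpha,\beta)=\int_{B(y(T),r)}m(\xi,T)\,d\xi .
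\]
The lower and upper values are
\[
\lV=\inf_\gamma\sup_\beta J_r(\gamma[\beta],\beta),\qquad
\uV=\sup_\delta\inf_\alpha J_r(\alpha,\delta[\alpha]),
\]
where $\gamma$ and $\delta$ are non-anticipating strategies \cite{EK}: two inputs which agree at a.e.\ time in $[0,\tau]$ have outputs which do the same.

Games of this type were introduced by Bagagiolo, Capuani and Marzufero \cite{BCM}, who characterize the lower value by an Isaacs equation in a Hilbert space. The case $K=[-1,1]$, $\lambda=1$, $L\ge1/r$ is their first example \cite[\S5.1]{BCM}. They regard it as representative of the whole problem, propose an ansatz for its value, and leave its solution open. They also suggest that games with regular fields may approximate less regular ones. Two questions arise. How large is the value? How much does the regularity of the field cost the mass?

We answer both, up to constant factors, in every dimension and for every $\lambda\in\,]0,1[$. There is an exponent $\kappa=\kappa(K,\lambda)\in\,]0,d[$ such that
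\begin{equation}\label{law}
c\,r^d\min\{L,1/r\}^{d-\kappa}\le\uV\le\lV\le C\,r^d\min\{L,1/r\}^{d-\kappa}
\end{equation}
for all $r\le T$ and $L\ge1/T$ (Theorems \ref{main} and \ref{general}). The lower bound requires $\bar m$ to be bounded away from zero near $x+T(K-\lambda K)$. A bounded density at rest captures $O(r^d)$, so agents of any positive speed gain a power of $r$. To obtain the best order $r^\kappa$, a Lipschitz constant of order $1/r$ is necessary and sufficient. Moreover, although an $L$-Lipschitz flow can multiply a density by $e^{dLT}$, the gain which can be guaranteed at the position of a faster player is only of order $L^{d-\kappa}$.

We then estimate the exponent. In the isotropic case $K=B(0,1)$ we prove (Theorem \ref{ball})
\begin{equation}\label{introball}
(d-1)\frac{1-\lambda}{1+\lambda}\ \le\ \kappa\ \le\ (d-1)\frac{1-\lambda}{1+\lambda}+1 .
\end{equation}
In particular $\kappa/d\to(1-\lambda)/(1+\lambda)$ as $d\to\infty$. For the upper bound, each agent uses a multiple of the mirror image of the player's velocity. For the lower bound, the player's heading is a Brownian motion on the sphere, run in logarithmic time. For an arbitrary fixed $K$ we prove (Theorem \ref{general})
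\begin{equation}\label{introill}
\lim_{\lambda\uparrow1}\ \kappa(K,\lambda)\log\frac1{1-\lambda}=\log i^*(K),
\end{equation}
where $i^*(K)$ is the fractional illumination number from convex geometry. It equals $2$ for all smooth bodies, in every dimension. We do not obtain the exact value of $\kappa$ for the ball when $d\ge2$.

On the line we find the value itself, for every $\bar m$ (Theorem \ref{line}). If $K=[-1,1]$ and $\lambda<1$, then
\[
\lim_{L\to\infty}\lV=\min\left\{\frac1n\int_{p-r-\lambda T}^{p+w_n+r+\lambda T}\bar m\,d\xi\ :\ n\ge1,\ [p,p+w_n]\subset[x-T,x+T]\right\},
\]
with the explicit lengths $0=w_1<w_2<\cdots$ given in \eqref{wn}. If $\lambda\ge1$ and $L\ge\lambda/r$, the value is the same minimum restricted to $n=1$. This last, elementary, case settles the example of \cite{BCM}.

\smallskip
The paper is organized as follows. Section \ref{sec:cont} turns finite teams of agents into Lipschitz fields. Section \ref{sec:single} constructs $\kappa$ from an auxiliary game. Section \ref{sec:main} proves \eqref{law}, and Section \ref{sec:exp} proves \eqref{introball} and \eqref{introill}. Section \ref{sec:line} treats the line. The Isaacs equation is not used.

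\smallskip
We close with a comparison with earlier work. Differential games whose state is a measure or a density are studied in \cite{CQ,MQ,BCM,BCM2}, mainly as regards the existence of a value and its characterization as a viscosity solution. For the terminal miss distance with two pursuers on a line, see \cite{GKLP}.

The closest result we know is discrete. Gillott \cite[Theorem 2.1]{Gil} considers $\mathbb Z^d$ with the $\ell^\infty$ metric and a robber of speed $2$. He shows that the number of cops of speed $1$ needed to catch the robber at a prescribed time $T$ is of order $T^{d/2}$, and notes that his proofs adapt to other speeds. Our Corollary \ref{cube}, on cubes, is the continuous counterpart of that theorem, and we do not claim its exponent as new. His pursuit strategy works one coordinate at a time. What is new here, to our knowledge, is the treatment of velocity sets which are not products, the dependence on $L$, and the formula for arbitrary densities.

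Several tools are borrowed. Lemma \ref{follow} is a form of Pshenichnyi's parallel pursuit \cite{Psh}, and letting real pursuers catch fictitious ones is a device also used in \cite{Gil}. The lower bound in Theorem \ref{general} is a weighted version of Gillott's choice of the least crowded orthant. Fractional pursuers whose density decays like a power of the distance from the evader appear, on grids, in \cite{CMNP}. The number $i^*(K)$ is due to Nasz\'odi \cite{Nas}, and its description by weighted coverings to Artstein-Avidan and Slomka \cite{AS}; see \cite{Gor} for recent work on its extremal values.

\section{On the continuity equation and on teams of agents}\label{sec:cont}

Translating, and dividing space and time by $T$, replaces $(r,L)$ by $(r/T,LT)$ and preserves $K$, $\lambda$ and the total mass. \emph{In all definitions, lemmas and proofs below we therefore take $x=0$ and $T=1$.} We fix $r_0>0$ and $R\ge1$ with $B(0,r_0)\subset K\subset B(0,R)$. The letters $c,C$ denote positive constants, which may change from line to line and never depend on $r$ or $L$.

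Let $\Phi(\xi,t,s)$ be the flow of a bounded field which is $L$-Lipschitz in space. The map $\Phi(\cdot,t,s)$ and its inverse are $e^{L(s-t)}$-Lipschitz. The unique solution of the continuity equation is the push-forward of the initial datum by $\Phi(\cdot,0,s)$, see \cite[\S8.1]{AGS}. Since the speed is bounded, this statement is local, and it also holds for locally integrable densities. If the field takes values in $\lambda K$, then $\Phi(\xi,t,s)\in\xi+(s-t)\lambda K$.

By the next lemma, a strategy for either side gives a bound on both values.

\begin{lemma}\label{order}
For all $\lambda,L,r>0$ we have $\uV\le\lV$.
\end{lemma}
\begin{proof}
Fix $\gamma$, $\delta$ and $h\in\,]0,1[$. Let $\delta^h[\alpha](\cdot,s)$ be $0$ for $s<h$ and $\delta[\alpha](\cdot,s-h)$ for $s\ge h$. Starting from any $\alpha_0$, set $\alpha_{k+1}=\gamma[\delta^h[\alpha_k]]$. By induction $\alpha_k=\alpha_{k+1}$ a.e.\ up to time $kh$. Hence there is a pair with $\alpha=\gamma[\beta]$ and $\beta=\delta^h[\alpha]$ a.e. The final density under $\beta$ is the density at time $1-h$ under $\delta[\alpha]$, so
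\[
J_r(\alpha,\delta[\alpha])\le J_{r+\lambda Rh}(\gamma[\beta],\beta).
\]
The difference $J_{r+\lambda Rh}-J_r$ is the integral of $\bar m$ over the preimage of an annulus by the flow. The measure of this preimage, and hence the integral, tends to $0$ with $h$, uniformly in the controls. Thus $\inf_\alpha J_r(\alpha,\delta[\alpha])\le\sup_\beta J_r(\gamma[\beta],\beta)$.
\end{proof}

Let $\cY$ be the set of Lipschitz paths $y:[0,1]\to\R^d$ with $y(0)=0$ and $y'\in K$ a.e., with the uniform topology.

\begin{definition}
An \emph{agent} is a map $z$ which assigns to each $y\in\cY$ a Lipschitz path $z[y]:[0,1]\to\R^d$ with velocity in $\lambda K$, so that, for all $\tau\in[0,1]$,
\[
y_1=y_2\text{ on }[0,\tau]\quad\Longrightarrow\quad z[y_1]=z[y_2]\text{ on }[0,\tau].
\]
Its starting point is thus arbitrary but independent of $y$. The agent \emph{hits $y$ at radius $r$} if $|z[y](1)-y(1)|\le r$. A \emph{team} is a finite list of agents, with repetitions allowed.
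\end{definition}

\begin{remark}\label{extend}
A map with these properties defined only on a finite set $F\subset\cY$ extends to an agent. Given $y$, choose $\tilde y\in F$ which agrees with $y$ on the longest initial interval, follow $z[\tilde y]$ on that interval, and then stop.
\end{remark}

Let $g_\ell$ be the probability density on $\R^d$ proportional to $e^{-|\xi|/\ell}$. The following is the usual regularization of the continuity equation (compare \cite[\S8.1]{AGS}).

\begin{lemma}\label{moll}
Let $z_1,\dots,z_N$ be a team and let $\ell\ge2\lambda R/L$. The mass has a non-anticipating strategy $\delta$ such that, for every $\alpha$, with trajectory $y$, the function $\rho(\xi,s)=\sum_ig_\ell(\xi-z_i[y](s))$ solves the continuity equation with field $\delta[\alpha]$.
\end{lemma}
\begin{proof}
Set $\theta_i=g_\ell(\xi-z_i[y](s))/\rho$ and $\delta[\alpha]=\sum_i\theta_i\,z_i[y]'(s)$. This field is non-anticipating and takes values in $\lambda K$, and $\rho_s+\div(\delta[\alpha]\rho)=0$. Since $|\nabla\log g_\ell|\le1/\ell$, we have $|\nabla\theta_i|\le2\theta_i/\ell$. So the Lipschitz constant of the field is at most $2\lambda R/\ell\le L$.
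\end{proof}

\begin{lemma}\label{disc}
For every $\eta>0$ there are an integer $n$, a finite set $F\subset\cY$ and a Borel map $\pi:\cY\to F$ such that $|\pi y(1)-y(1)|\le\eta$ and, for $0\le k<n$, the restriction of $\pi y$ to $[0,\frac{k+1}n]$ depends only on that of $y$ to $[0,\frac kn]$.
\end{lemma}
\begin{proof}
Take $n\ge2R/\eta$ and a finite ordered $\eta/2$-net of $K$. On the first step of length $1/n$, let $\pi y$ rest. On each later step, let its velocity be the first point of the net closest to the mean velocity of $y$ on the previous step. The final error is at most $\eta/2+R/n$.
\end{proof}

\section{The auxiliary game: first results}\label{sec:single}

In Sections \ref{sec:single}--\ref{sec:exp} we assume $0<\lambda<1$. We call \emph{lottery} a probability $P$ on $\cY$ with finite support, and we define
\[
v(r)=\sup_{(z_1,\dots,z_N)}\ \inf_{y\in\cY}\ \frac1N\,\#\{i:z_i\text{ hits }y\text{ at radius }r\},
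\]
\[
u(P,r)=\sup_z P\{y: z\text{ hits }y\text{ at radius }r\},\qquad u(r)=\inf_Pu(P,r).
\]
The first supremum is over teams of any size, the second over single agents. Both $u$ and $v$ are nondecreasing.

\subsection{Duality}

\begin{lemma}\label{dual}
For all $r>0$ the following hold.
\begin{itemize}
\item[$(i)$] $v(r)\le u(r)\le v(2r)$.
\item[$(ii)$] $v(Ar)\le(3A)^dv(r)$ for $A\ge1$, and $v(r)>0$.
\item[$(iii)$] For every Borel probability $P$ on $\cY$ we have $v(r)\le\sup_zP\{z\text{ hits }y\text{ at radius }2r\}$, where $z$ ranges over the agents such that each $z[y](s)$ is a Borel function of $y|_{[0,s]}$.
\end{itemize}
\end{lemma}
\begin{proof}
Averaging over a team and over a lottery gives $v\le u$. Take $F$ and $\pi$ from Lemma \ref{disc} with $\eta=r$. If $z$ is an agent, so is $z\circ\pi$, and it hits $y$ at radius $2r$ whenever $z$ hits $\pi y$ at radius $r$. It also has the measurability required in $(iii)$, so the same averaging proves $(iii)$.

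Next consider the matrix game in which one side picks $y\in F$, the other picks the set of paths of $F$ hit at radius $r$ by some agent, and the payoff is $1$ if the set contains $y$ and $0$ otherwise. By the minimax theorem its value is at least $u(r)$. As the matrix is rational, there is an optimal mixture with rational weights. This is a team in which every $y\in F$ is hit by a fraction at least $u(r)$. Composing with $\pi$ gives $v(2r)\ge u(r)$.

For $(ii)$, cover $B(0,Ar)$ by at most $(3A)^d$ balls $B(e,r)$, and replace each member $z$ of a team by all the translates $z-e$. An agent resting at $0$ shows that $v(R)=1$, so $v>0$.
\end{proof}

\subsection{Existence of the exponent}

To concatenate two teams, the successful members of the first must take over the exact trajectories of the second. This is possible because those trajectories, unlike that of the player, are no faster than the agents.

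\begin{lemma}\label{follow}
There is $c_0=c_0(K,\lambda)>0$ with the following property. Let $q\in\,]0,1]$. To each $p\in\R^d$ and each path $\zeta$ on $[1-q,1]$ with velocity in $\lambda K$ one can associate a \emph{follower}: a path which starts from $p$, has velocity in $\lambda K$, and depends on $\zeta$ without anticipation. For every $\zeta$, the points $p$ whose follower ends at $\zeta(1)$ include a ball of radius $c_0q$ contained in $B(\zeta(1-q),2Rq)$.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_n\in K$ be an $r_0/2$-net of $K$. Put $h=q/n$, $e=(\zeta(1-q)-p)/h$ and $G=\{s:\zeta'(s)+e\in\lambda K\}$. The follower is
\[
s\longmapsto\zeta(s)-\big(h-|G\cap[1-q,s]|\big)_+\,e .
\]
Its velocity is $\zeta'+e$ on a part of $G$ and $\zeta'$ elsewhere, and it ends at $\zeta(1)$ if $|G|\ge h$. For some $i$ we have $|\zeta'-\lambda a_i|\le\lambda r_0/2$ on a set of measure at least $h$. This set is contained in $G$ if $|e+\lambda a_i|\le\lambda r_0/2$, that is, if $p\in B(\zeta(1-q)+h\lambda a_i,\,h\lambda r_0/2)$. Take $c_0=\lambda r_0/(2n)$.
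\end{proof}

\begin{proposition}\label{exponent}
There is $\kappa=\kappa(K,\lambda)\ge0$ such that
\[
c\,r^\kappa\le v(r)\le u(r)\le C\,r^\kappa\qquad\text{for all }r\in\,]0,1].
\]
\end{proposition}
\begin{proof}
Let $q,r\in\,]0,1[$. For $y\in\cY$ define $\hat y\in\cY$ by $\hat y(s)=(y(1-q+qs)-y(1-q))/q$. We use repeatedly that the distance between an agent and the player changes at rate at most $2R$.

\emph{Step 1: $u(qr)\le u(5Rq)\,u(r)$.} Draw $y_1,y_2$ independently from lotteries $P_1,P_2$. Let $y$ agree with $y_1$ on $[0,1-q]$ and satisfy $\hat y=y_2$. If an agent $z$ hits $y$ at radius $qr$, then $|z[y_1](1-q)-y_1(1-q)|\le3Rq$, so $z$ hits $y_1$ at radius $5Rq$. The last event has probability at most $u(P_1,5Rq)$. For fixed $y_1$, the map $y_2\mapsto(z[y](1-q+q\,\cdot)-y_1(1-q))/q$ is an agent. So the conditional probability that $z$ hits $y$ at radius $qr$ is at most $u(P_2,r)$.

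\emph{Step 2: $v(qr)\ge c\,v(q)\,v(r)$.} Take two teams $(z_i)$ and $(\zeta_j)$, and a finite $c_0$-net $E$ of $B(0,8R)$. Define a new team indexed by $(i,j,e)$, with $e\in E$. Its member $(i,j,e)$ moves along $z_i[y]+qe$ until time $1-q$. It then becomes the follower of
\[
\tilde\zeta_j(1-q+qs)=y(1-q)+q\,\zeta_j[\hat y](s),\qquad s\in[0,1].
\]
Suppose that $z_i$ hits $y$ at radius $q$ and that $\zeta_j$ hits $\hat y$ at radius $r$. At time $1-q$, both $z_i[y]$ and $\tilde\zeta_j$ are within $3Rq$ of the player. The center of the ball in Lemma \ref{follow} is then within $8Rq$ of $z_i[y](1-q)$. Hence, for some $e$, the agent $(i,j,e)$ ends at $\tilde\zeta_j(1)$ and hits $y$ at radius $qr$. This proves the claim with $c=1/\#E$.

\emph{Step 3.} By the two steps and Lemma \ref{dual}, the monotone function $f(t)=-\log v(e^{-t})$ satisfies $|f(t+t')-f(t)-f(t')|\le C$ for $t,t'>0$. By Fekete's lemma, $f(t)/t$ has a finite limit $\kappa\ge0$ as $t\to\infty$. Dividing $|f(nt)-nf(t)|\le nC$ by $n$ and letting $n\to\infty$ gives $|f(t)-\kappa t|\le C$. The bounds on $u$, and the case $r=1$, follow from Lemma \ref{dual}.
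\end{proof}

\section{The two-sided estimate for $\lV$ and $\uV$}\label{sec:main}

\begin{theorem}\label{main}
Let $0<\lambda<1$, let $\kappa$ be as in Proposition \ref{exponent}, and let $0\le\bar m\in L^1(\R^d)$. For all $r\in\,]0,T]$ and $L\ge1/T$,
\[
\uV\le\lV\le C\,\|\bar m\|_{L^1}\,r^d\min\{L,1/r\}^{d-\kappa},
\]
where $C$ depends only on $K,\lambda,T$. If moreover $\bar m$ is a.e.\ bounded below by a positive constant on a neighborhood of $x+T(K-\lambda K)$, then, for the same $r$ and $L$,
\[
\uV\ge c\,r^d\min\{L,1/r\}^{d-\kappa},
\]
where $c>0$ is independent of $r$ and $L$.
\end{theorem}

The upper bound rests on the next lemma. It converts a lottery into a deterministic strategy by the method of conditional expectations.

\begin{lemma}\label{derand}
For every lottery $P$ and all $r,L>0$, the player has a non-anticipating strategy $\gamma$ such that $J_r(\gamma[\beta],\beta)\le u(P,r)\|\bar m\|_{L^1}$ for all $\beta$.
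\end{lemma}
\begin{proof}
Let $F$ be the support of $P$. Choose $0=t_0<\dots<t_k=1$ which include all the times $\max\{\tau:y=\tilde y\text{ on }[0,\tau]\}$ with $y,\tilde y\in F$. A \emph{$j$-class} is an equivalence class of $F$ for the relation of agreeing on $[0,t_j]$. Paths in different $(j+1)$-classes do not agree on any $[0,\tau]$ with $\tau>t_j$.

Put $U_k(\{y\},\xi)=P(\{y\})\mathbf 1_{B(y(1),r)}(\xi)$. For a $j$-class $E$ and the $(j+1)$-classes $E'\subset E$, define backwards the upper semicontinuous functions
\[
\hat U_j(E',\xi)=\max_{\xi'\in\xi+(t_{j+1}-t_j)\lambda K}U_{j+1}(E',\xi'),\qquad
U_j(E,\xi)=\sum_{E'\subset E}\hat U_j(E',\xi).
\]
Consider the rule which starts from $\xi$ and, on each $[t_j,t_{j+1}]$, moves linearly to a maximizer $\xi'$ for the $(j+1)$-class of $y$. It is non-anticipating on $F$ and hits with probability $U_0(F,\xi)$. By Remark \ref{extend}, $U_0(F,\cdot)\le u(P,r)$.

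The player starts with $E_0=F$. At time $t_j$ he selects a $(j+1)$-class $E_{j+1}\subset E_j$ minimizing $P(E')^{-1}\int\hat U_j(E',\xi)m(\xi,t_j)\,d\xi$, and follows its common path until $t_{j+1}$. This strategy is non-anticipating. A minimum is at most a weighted mean, and $U_{j+1}(E',\Phi(\xi,t_j,t_{j+1}))\le\hat U_j(E',\xi)$. Therefore
\[
\frac1{P(E_j)}\int U_j(E_j,\xi)\,m(\xi,t_j)\,d\xi
\]
is nonincreasing in $j$. It is at most $u(P,r)\|\bar m\|_{L^1}$ for $j=0$, and it equals $J_r$ for $j=k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Set $\ell=\max\{r,1/L\}\le1$, so that the claimed order is $r^d\ell^{\kappa-d}$. The inequality $\uV\le\lV$ is Lemma \ref{order}.

\emph{Upper bound.} If $\ell=r$, use Lemma \ref{derand} and Proposition \ref{exponent}. Otherwise put $h=1/(2L)$, so that $r<2h\le1$. We have $u(10Rh)\le Ch^\kappa$ by Lemma \ref{dual} and Proposition \ref{exponent}. By Lemma \ref{derand}, rescaled to the interval $[0,1-h]$, the player can therefore arrive at time $1-h$ at a point $y_*$ with
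\[
\int_{B(y_*,5Rh)}m(\xi,1-h)\,d\xi\le C\|\bar m\|_{L^1}h^\kappa .
\]
For $p\in D=y_*+(1-\lambda)hK$ we have $B(p,2r)\subset B(y_*,5Rh)$. Averaging over $p\in D$ and using Fubini's theorem, we find $p\in D$ with
\begin{equation}\label{light}
\int_{B(p,2r)}m(\xi,1-h)\,d\xi\le C\|\bar m\|_{L^1}(r/h)^dh^\kappa .
\end{equation}
On $[1-h,1]$ the player joins the particle which leaves from $p$, by the non-anticipating control
\[
\alpha(s)=\beta\big(\Phi(p,1-h,s),s\big)+\frac{p-y_*}h\in\lambda K+(1-\lambda)K=K .
\]
Then $y(1)=\Phi(p,1-h,1)$. Since $e^{Lh}\le2$, all the mass which ends in $B(y(1),r)$ was in $B(p,2r)$ at time $1-h$. Thus \eqref{light} bounds the cost.

\emph{Lower bound.} Choose $\mu_0>0$ and $\sigma\in\,]0,1]$ with $\bar m\ge\mu_0$ a.e.\ on $\Omega=K-\lambda K+B(0,\sigma)$. Let $\ell_0=\min\{\sigma,c_0/\sqrt d\}$. If $\ell>\ell_0$, the field $\beta=0$ gives $J_r\ge cr^d$, which is enough.

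Let $\ell\le\ell_0$. Take a team $\zeta_1,\dots,\zeta_N$ in which every path is hit at radius $\ell$ by a fraction at least $c\ell^\kappa$. For $p\in\ell\mathbb Z^d\cap B(0,5R)$, let $z_{p,j}$ be the follower of $\zeta_j$ which starts from $p$ (Lemma \ref{follow} with $q=1$). Lemma \ref{moll} gives a strategy $\delta$ whose field transports
\[
\rho(\xi,s)=\frac{\ell^d}N\sum_{p,j}g_{2R\ell}\big(\xi-z_{p,j}[y](s)\big).
\]
Initially $\rho(\xi,0)\le\sum_{k\in\mathbb Z^d}g_{2R}(\xi/\ell-k)\le C$.

If $\zeta_j$ hits $y$ at radius $\ell$, it starts in $B(0,3R)$. The ball of Lemma \ref{follow} then lies in $B(0,5R)$, and it contains at least $c\ell^{-d}$ points of $\ell\mathbb Z^d$. The corresponding followers end within $\ell$ of $y(1)$. Hence $\rho(\cdot,1)\ge c\ell^{\kappa-d}$ on $B(y(1),\ell)$.

Finally, the set $A=\Phi(\cdot,0,1)^{-1}(B(y(1),r))$ is contained in $\Omega$, where $\bar m\ge c\rho(\cdot,0)$ a.e. Therefore
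\[
J_r(\alpha,\delta[\alpha])=\int_A\bar m\ge c\int_A\rho(\cdot,0)=c\int_{B(y(1),r)}\rho(\cdot,1)\ge c\,r^d\ell^{\kappa-d}.\qedhere
\]
\end{proof}

\section{On the exponent $\kappa$}\label{sec:exp}

To bound $\kappa$ from above we use the following observation. If a randomly chosen agent hits each fixed path at radius $r$ with probability at least $\theta$, then $u(r)\ge\theta$, as one sees by averaging over a lottery.

\subsection{The Euclidean ball}

\begin{theorem}\label{ball}
Let $K=B(0,1)\subset\R^d$ and $0<\lambda<1$. Then
\[
(d-1)\frac{1-\lambda}{1+\lambda}\le\kappa\le(d-1)\frac{1-\lambda}{1+\lambda}+1 .
\]
\end{theorem}
\begin{proof}
Write $\Lambda=\frac{1-\lambda}{1+\lambda}$ and $\kappa^*=1+(d-1)\Lambda$, and fix $r\in\,]0,1[$.

\emph{Upper bound.} For $a\in K$ and $t=|\xi|$ define
\[
\varphi(t)=\max\{t,r\}^{-2},\qquad b(\xi,a)=\lambda\big(a-2\varphi(t)(a\cdot\xi)\,\xi\big).
\]
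This field is Lipschitz in $\xi$, and $|b|\le\lambda$ because $0\le t^2\varphi\le1$. Define also the radial Lipschitz function
\[
\rho(t)=
\begin{cases}
t^{\kappa^*-d},&t\ge r,\\[1mm]
r^{\kappa^*-d}\left(\dfrac{(1+\lambda)r^2}{(1-\lambda)r^2+2\lambda t^2}\right)^{(d+1)/2},&t\le r .
\end{cases}
\]
Differentiating in $\xi$ gives, for $t\ne0,r$,
\[
\div\big((b-a)\rho\big)=-(a\cdot\xi)\Big[(1-\lambda+2\lambda t^2\varphi)\frac{\rho'}t+2\lambda\big((d+1)\varphi+t\varphi'\big)\rho\Big].
\]
For $t>r$ the bracket is $\big((1+\lambda)(\kappa^*-d)+2\lambda(d-1)\big)\rho/t^2=0$. For $t<r$ its two terms are $\mp2\lambda(d+1)\rho/r^2$. So $\rho$ is a stationary solution of the continuity equation for every control $\alpha$, and the flow of
\[
\xi'=b(\xi,\alpha(s))-\alpha(s)
\]
preserves the measure $\rho\,d\xi$.

For each initial point $\xi(0)$, the path $z=y+\xi$ defines an agent. Choose $\xi(0)$ at random in $B(0,3)$, with density proportional to $\rho$. The normalizing integral is bounded independently of $r$, because $\rho\le Ct^{\kappa^*-d}$ and $\kappa^*>0$. For a fixed $y$, the initial points which lead to $|\xi(1)|\le r$ all lie in $B(0,3)$, and their $\rho$-measure is $\int_{B(0,r)}\rho\ge cr^{\kappa^*}$. Thus $u(r)\ge cr^{\kappa^*}$, and $\kappa\le\kappa^*$.

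\emph{Lower bound.} We may assume $n=d-1\ge1$. Let $\Delta_S$ and $\nabla_S$ be the Laplacian and the gradient on the unit sphere, and let $a(\sigma)$, $\sigma\ge0$, be a diffusion on the sphere with generator $\frac1n\Delta_S$. Put $\sigma=-\log(1-s)$ and let $y$ be the random path with $y'(s)=a(\sigma)$. Let $z$ be an agent as in Lemma \ref{dual}$(iii)$, and let $b$ denote its velocity. With $p=1+\lambda$, the process
\[
\zeta(\sigma)=\frac{z[y](s)-y(s)}{p\,(1-s)}
\]
is adapted and locally absolutely continuous, and $d\zeta/d\sigma=\zeta+(b-a)/p$. Set
\[
X=\zeta\cdot a,\qquad Q=|\zeta|^2,\qquad W=\frac2p(X-Q),\qquad U=e^{nW}.
\]
By It\^o's formula the drift of $U$ is $nUH$, where
\[
H=\Big(\zeta+\frac{b-a}p\Big)\cdot\nabla_\zeta W+\frac1n\Delta_SW+|\nabla_SW|^2 .
\]
We have
\[
\nabla_\zeta W=\frac2p(a-2\zeta),\qquad\frac1n\Delta_SW=-\frac2pX,\qquad|\nabla_SW|^2=\frac4{p^2}(Q-X^2),
\]
and
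\[
b\cdot(a-2\zeta)\le\lambda|a-2\zeta|\le\frac\lambda2\big(1+|a-2\zeta|^2\big)=\lambda(1-2X+2Q).
\]
When we substitute, the terms in $Q$ cancel:
\begin{align*}
\frac{p^2}2H&\le p(X-2Q)+\lambda(1-2X+2Q)-(1-2X)-pX+2(Q-X^2)\\
&=-(1-\lambda)+2(1-\lambda)X-2X^2\\
&\le-(1-\lambda)+\frac{(1-\lambda)^2}2=-\frac{(1-\lambda)\,p}2 .
\end{align*}
Hence $H\le-\Lambda$. So $e^{n\Lambda\sigma}U$ is a positive local supermartingale, and thus a supermartingale. Its initial value is at most $e^{n/2}$, since $X-Q\le1/4$.

If $z$ hits $y$ at radius $2r$, then at $\sigma=\log(1/r)$ we have $|\zeta|\le4$, and so $U\ge e^{-40n}$. By Markov's inequality this has probability at most $Cr^{n\Lambda}$. Lemma \ref{dual}$(iii)$ gives $v(r)\le Cr^{n\Lambda}$, so $\kappa\ge n\Lambda$.
\end{proof}

\begin{remark}
In the first half of the proof, the density $\rho(|\xi-y(s)|)$ travels rigidly with the player, whatever he does, although all the agents are slower than he is.
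\end{remark}

\subsection{General velocity sets}

The fractional illumination number of $K$ is (see \cite{Nas,AS})
\[
i^*(K)=\inf\Big\{\sum_{i=1}^nc_i:\ n\ge1,\ c_i>0,\ \xi_i\in\R^d,\ \sum_{i=1}^nc_i\mathbf 1_{\xi_i+\inte K}\ge1\text{ on }K\Big\}.
\]
No translate of $\inte K$ contains both a minimum point and a maximum point on $K$ of a nonzero linear function, so $i^*(K)\ge2$.

Equality holds if $K$ is smooth. Indeed, take $N\ge d$ vectors $e_j$, any $d$ of which are independent. At most $d-1$ of them are tangent to $K$ at a given boundary point. By compactness, for small $\varepsilon$ each point of $K$ lies in at least $N-d+1$ of the $2N$ sets $\pm\varepsilon e_j+\inte K$. Now let $N\to\infty$.

\begin{theorem}\label{general}
Let $\omega\ge1$ satisfy $-K\subset\omega K$. For every $\lambda\in\,]0,1[$,
\begin{equation}\label{bounds}
\frac{\log i^*(K)}{\log\frac{1+\omega}{1-\lambda}}\le\kappa(K,\lambda)\le\frac{d\,\omega}{\omega+\lambda}.
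\end{equation}
In particular $0<\kappa<d$. Moreover,
\[
\lim_{\lambda\uparrow1}\ \kappa(K,\lambda)\log\frac1{1-\lambda}=\log i^*(K).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the lower bound in \eqref{bounds}.} Fix $0<q<\frac{1-\lambda}{1+\omega}$, and then $\eta>0$ such that
\[
\lambda'=\frac{\lambda+\omega q+\eta}{1-q}<1 .
\]
Choose a finite set $A\subset K$ with $K\subset A+\frac{1-\lambda'}2K$. Consider the matrix game in which one side picks $a\in A$, the other picks a set $A\cap(\xi+\lambda'K)$, and the payoff is the indicator that the set contains $a$. Let $\theta>0$ be its value. If $a\in\xi+\lambda'K$, then $a+\frac{1-\lambda'}2K\subset\xi+\inte K$. So an optimal mixture of translates, with weights divided by $\theta$, is admissible in the definition of $i^*(K)$. Hence $\theta\le1/i^*(K)$, and there is a probability $\nu$ on $A$ with
\[
\nu(\xi+\lambda'K)\le1/i^*(K)\qquad\text{for all }\xi\in\R^d.
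\]

Let $t_k=1-q^k$ and let $a_0,\dots,a_{N-1}$ be independent with law $\nu$. Consider the lottery with velocity $a_k$ on $[t_k,t_{k+1}]$ and velocity $0$ after $t_N$. Suppose that an agent $z$ hits $y$ at radius $\eta r_0q^N$. For each $k<N$,
\[
y(1)\in y(t_k)+(1-q)q^ka_k+q^{k+1}K,\qquad y(1)\in z[y](t_k)+(\lambda+\eta)q^kK .
\]
It follows that $a_k$ lies in a translate of $\lambda'K$ determined by $a_0,\dots,a_{k-1}$. Thus $u(\eta r_0q^N)\le i^*(K)^{-N}$ for all $N$, and $\kappa\ge\log i^*(K)/\log(1/q)$. Let $q$ increase to $\frac{1-\lambda}{1+\omega}$.

\emph{Step 2: the upper bound in \eqref{bounds}.} Put $\theta=\omega/(\omega+\lambda)$ and $\xi=(z-y)/(1-s)$, and let $r\in\,]0,1[$. Let the agent use the velocity $-(1-\theta)\xi$ until time $1-r$ or until $\xi$ leaves $K/\theta$, whichever comes first, and then stop. This velocity lies in $-\frac\lambda\omega K\subset\lambda K$. In the time $\sigma=-\log(1-s)$, the equation before stopping is $d\xi/d\sigma=\theta\xi-\alpha$. With $S=\log(1/r)$, its solutions satisfy
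\[
\xi(\sigma)=e^{-\theta(S-\sigma)}\xi(S)+\int_\sigma^Se^{-\theta(\sigma'-\sigma)}\alpha\,d\sigma',\qquad0\le\sigma\le S .
\]
This is a convex combination of $\xi(S)$ and points of $K/\theta$. So a solution with $\xi(S)\in K/\theta$ stays in $K/\theta$ throughout. For fixed $y$, the initial points of these solutions fill a fraction $e^{-d\theta S}=r^{d\theta}$ of the volume of $K/\theta$, and the corresponding agents hit $y$ at radius $Cr$. Choosing the initial point uniformly in $K/\theta$ gives $u(Cr)\ge r^{d\theta}$. Hence $\kappa\le d\theta$.

\emph{Step 3: the limit.} Take $(c_i,\xi_i)_{i\le n}$ admissible in the definition of $i^*(K)$, and let $M=\sum_ic_i$. In view of \eqref{bounds}, it is enough to prove that the upper limit is at most $\log M$. By compactness there is $\eta>0$ such that, for every $a\in K$, the set
\[
S(a)=\{i:B(a-\xi_i,\eta)\subset K\}
\]
satisfies $\sum_{i\in S(a)}c_i\ge1$. Put
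\[
h=2^{-n-1},\qquad q=\frac{4R(1-\lambda)}{h\eta},\qquad t_k=1-q^k .
\]
We take $\lambda\ge1/2$ so close to $1$ that $q\le1/2$ and $q\max_i|\xi_i|\le\eta/2$.

To a sequence of indices $(i_0,\dots,i_N)$ we associate an agent $z$ which starts from $\lambda h\xi_{i_0}$. At time $t_k$, $k<N$, it computes
\[
e_k=\frac{z(t_k)-y(t_k)}{\lambda hq^k},\qquad f_k=q\,\xi_{i_{k+1}}-e_k .
\]
On $[t_k,t_{k+1}]$ it uses the velocity $\lambda(\alpha+f_k)$ at the instants when $\alpha+f_k\in K$, until it has done so for a total time $hq^k$. At all other instants it uses $\lambda\alpha$. We define $e_N$ by the same formula.

Fix $y$. Since $t_{k+1}-t_k\ge q^k/2$, the map $s\mapsto S(\alpha(s))$ takes some value $S_k$ on a subset of $[t_k,t_{k+1}]$ of measure at least $hq^k$. Suppose that $i_k\in S_k$ and $|e_k-\xi_{i_k}|\le\eta/2$. Then $|f_k+\xi_{i_k}|\le\eta$, so $\alpha+f_k\in K$ on that subset, and the whole time $hq^k$ is used. Therefore
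\[
z(t_{k+1})-y(t_{k+1})=\lambda hq^{k+1}\xi_{i_{k+1}}-(1-\lambda)\big(y(t_{k+1})-y(t_k)\big),
\]
which gives $|e_{k+1}-\xi_{i_{k+1}}|\le(1-\lambda)R/(\lambda hq)\le\eta/2$.

By induction, if $i_k\in S_k$ for all $k<N$, the agent hits $y$ at radius $Cq^N$, with $C$ independent of $N$. If the indices are chosen independently with law $(c_i/M)_i$, this has probability at least $M^{-N}$. Hence $\kappa\le\log M/\log(1/q)$. The ratio $q/(1-\lambda)$ does not depend on $\lambda$, and the claim follows.
\end{proof}

\section{Solution of the one-dimensional example}\label{sec:line}

Let $K=[-1,1]$. For $0<\lambda<1$ define
\begin{equation}\label{wn}
w_n=2r\sum_{j=1}^{n-1}(1-\lambda)^{-1-\lfloor\log_2j\rfloor},\qquad n\ge1 .
\end{equation}
These lengths satisfy
\begin{equation}\label{rec}
w_1=0,\qquad(1-\lambda)w_n=2r+\min_{0<k<n}(w_k+w_{n-k})\quad(n\ge2).
\end{equation}
Indeed, the solution of \eqref{rec} is the minimum, over binary trees with $n$ leaves, of the sum of $2r(1-\lambda)^{-1-\text{depth}}$ over the $n-1$ internal nodes. There are at most $2^k$ nodes of depth $k$, so the minimum is attained by filling the levels in order. This gives \eqref{wn}.

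\begin{theorem}\label{line}
Let $K=[-1,1]$, $r>0$ and $0\le\bar m\in L^1(\R)$.
\begin{itemize}
\item[$(i)$] Let $0<\lambda<1$ and
\[
V_*(r)=\min\left\{\frac1n\int_{p-r-\lambda T}^{p+w_n+r+\lambda T}\bar m\,d\xi:\ n\ge1,\ [p,p+w_n]\subset[x-T,x+T]\right\}.
\]
Then $\uV\le\lV\le V_*(r)$ for every $L$, and both values tend to $V_*(r)$ as $L\to\infty$.
\item[$(ii)$] If $\lambda\ge1$ and $L\ge\lambda/r$, then
\[
\uV=\lV=\min_{|p-x|\le T}\int_{p-r-\lambda T}^{p+r+\lambda T}\bar m\,d\xi .
\]
\end{itemize}
\end{theorem}

The strategy of the mass in $(i)$ comes from a condition of Hall type for finitely many agents. We write $\tau$ for the remaining time and, for a compact interval $I$, possibly a point, we set $I^\tau=I+[-r-\lambda\tau,r+\lambda\tau]$. Given real numbers $p_1,\dots,p_N$, put $p_0=-\infty$ and $p_{N+1}=+\infty$. We say that $(p_i)$ \emph{guards} $(y,\tau)$ if, for all $0\le i<j\le N+1$, no compact interval $I\subset[y-\tau,y+\tau]$ of length $w_{j-i}$ satisfies $I^\tau\subset\,]p_i,p_j[$. The points need not be ordered; $]p_i,p_j[$ is empty if $p_i\ge p_j$.

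\begin{lemma}\label{hall}
Let $0<\lambda<1$ and suppose that $(p_i)$ guards $(y,\tau)$. If $0\le\tau'\le\tau$ and $|y'-y|\le\tau-\tau'$, then $(y',\tau')$ is guarded by some $(p_i')$ with $|p_i'-p_i|\le\lambda(\tau-\tau')$ for $1\le i\le N$. If $\tau=0$, then $|p_i-y|\le r$ for some $i$.
\end{lemma}
\begin{proof}
Put $p_i^\pm=p_i\pm(r+\lambda\tau)$ and $\cR=[y'-\tau',y'+\tau']\subset[y-\tau,y+\tau]$. By assumption,
\begin{equation}\label{P}
\text{for }i<j,\text{ the set }\cR\,\cap\,]p_i^+,p_j^-[\text{ contains no compact interval of length }w_{j-i}.
\end{equation}
It is enough to replace each $[p_k^-,p_k^+]$, $1\le k\le N$, by a subinterval of length $h=2r+\lambda|\cR|$ while preserving \eqref{P}; the $p_k'$ are then the midpoints. We shrink one interval at a time, as in Rado's proof of Hall's theorem.

Fix $k$. Let $A$ be the infimum of $\max I_1$ over all $i<k$ and all compact intervals $I_1\subset\cR$ of length $w_{k-i}$ with $\min I_1>p_i^+$. Let $B$ be the supremum of $\min I_2$ over all $j>k$ and all compact intervals $I_2\subset\cR$ of length $w_{j-k}$ with $\max I_2<p_j^-$. Here $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The conditions in \eqref{P} which involve $k$ say exactly that $p_k^-\le A$ and $p_k^+\ge B$.

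We claim that $B-A\le h$. Otherwise there are $I_1,I_2$ as above with $\min I_2-\max I_1>h$. Their convex hull $I$ lies in $\cR\,\cap\,]p_i^+,p_j^-[$, and by \eqref{rec}
\[
|I|>w_{k-i}+w_{j-k}+2r+\lambda|\cR|\ge(1-\lambda)w_{j-i}+\lambda|I| .
\]
So $|I|>w_{j-i}$, which contradicts \eqref{P}. By the claim, the interval of length $h$ with left end $\max\{p_k^-,B-h\}$ is an admissible replacement.

If $\tau=0$, then $y\notin\,]p_{j-1}^+,p_j^-[$ for all $j$, because $w_1=0$. The first $j$ with $y\le p_j^+$ therefore satisfies $y\ge p_j^-$. In particular $j\le N$, and $|p_j-y|\le r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
\emph{Step 1: the strategy of the player.} For a compact interval $I$, let $M(I,\tau)=\int_{I^\tau}m(\xi,1-\tau)\,d\xi$. The ends of $I^\tau$ move inwards at speed $\lambda$, so $M(I,\tau)$ does not increase as time runs. We prove by induction on $n$ that, if $I\subset[y-\tau,y+\tau]$ has length $w_n$, then from $(y,\tau)$ the player can guarantee a cost at most $M(I,\tau)/n$.

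If $n=1$, he goes to the point $I$; this works for every $\lambda>0$. If $n\ge2$, he reaches the midpoint of $I$ when the remaining time is $\tau'=w_n/2$, so that his reachable set is exactly $I$. Let $k$ attain the minimum in \eqref{rec}. Let $I_1$ and $I_2$ be the subintervals of lengths $w_k$ and $w_{n-k}$ at the two ends of $I$. The gap between them is $2r+\lambda w_n=2(r+\lambda\tau')$. Hence
\[
M(I_1,\tau')+M(I_2,\tau')=M(I,\tau')\le M(I,\tau).
\]
One of $M(I_1,\tau')/k$ and $M(I_2,\tau')/(n-k)$ is therefore at most $M(I,\tau)/n$, and the player continues with that interval. This strategy is non-anticipating. With Lemma \ref{order}, it proves the upper bounds in $(i)$ and $(ii)$.

\emph{Step 2: the strategy of the mass in $(i)$.} Fix $0<r'<r''<r$. We show that $\liminf_{L\to\infty}\uV\ge V_*(r')$. We may assume $V_*(r')>0$, and we take $0<\mu<V_*(r')$. Given an integer $n\ge1$, choose points $\xi_k$ with $\int_{-\infty}^{\xi_k}\bar m=k\mu/n$, for all $k\ge1$ such that $k\mu/n<\|\bar m\|_{L^1}$. Split them into $n$ families according to $k$ modulo $n$. Each family $p_1<\dots<p_N$ satisfies
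\[
\int_{p_i}^{p_j}\bar m\le(j-i)\mu<(j-i)V_*(r'),\qquad0\le i<j\le N+1 .
\]
By the definition of $V_*(r')$, it guards $(0,1)$ for the radius $r'$.

Take $\pi$ from Lemma \ref{disc} with $\eta=r''-r'$. Each step of $\pi y$ is known when it begins. So we can apply Lemma \ref{hall} along $\pi y$, moving the points linearly during each step. This defines agents $z_k$ starting from $\xi_k$ such that, for every $y$, each of the $n$ families has a member which hits $y$ at radius $r''$. Let $\ell=2/L$. By Lemma \ref{moll}, the mass has a strategy which transports $\rho=\frac\mu n\sum_kg_\ell(\cdot-z_k[y])$, and
\[
\int_{B(y(1),r)}\rho(\cdot,1)\ge\mu\big(1-e^{-(r-r'')/\ell}\big).
\]

As $n\to\infty$, the measures with weight $\mu/n$ at each $\xi_k$ converge narrowly to $\bar m\,d\xi$. By Scheff\'e's lemma, $\rho(\cdot,0)\to\bar m*g_\ell$ in $L^1$. The flow preserves $L^1$ distances, so
\[
\uV\ge\mu\big(1-e^{-(r-r'')/\ell}\big)-\|\bar m*g_\ell-\bar m\|_{L^1}.
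\]
Let $L\to\infty$, and then $\mu\uparrow V_*(r')$.

It remains to let $r'\uparrow r$. The lengths $w_n$ are proportional to the radius and tend to infinity with $n$. So the minimizing pairs $(n,p)$ for $r'\in[r/2,r]$ stay in a compact set, and their limit points as $r'\uparrow r$ are admissible for $r$. Thus $\liminf_{r'\uparrow r}V_*(r')\ge V_*(r)$, which completes $(i)$.

\emph{Step 3: the strategy of the mass in $(ii)$.} We use the field suggested in \cite[\S5.1]{BCM},
\[
\delta[\alpha](\xi,s)=-\lambda\max\Big\{-1,\min\Big\{1,\frac{\xi-y(s)}r\Big\}\Big\},
\]
whose Lipschitz constant is $\lambda/r$. Since $\lambda\ge1$, no particle leaves $[y(s)-r,y(s)+r]$. A particle which ends to the right of this interval has thus always moved with velocity $-\lambda$, and it started to the right of $y(1)+r+\lambda$. The left side is symmetric. Hence $J_r\ge\int_{y(1)-r-\lambda}^{y(1)+r+\lambda}\bar m$, with $|y(1)|\le1$.
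\end{proof}

\begin{remark}
For $\lambda=1$, part $(ii)$ has the form $\int_{x-r-h_\ell}^{x+r+h_r}\bar m$, with $h_\ell+h_r=2T$, which was proposed in \cite{BCM}. The lengths $h_\ell$ and $h_r$ are determined by a global minimization, and in general they depend on $x$ and $\bar m$.
\end{remark}

\begin{corollary}\label{cube}
If $K=[-1,1]^d$ and $0<\lambda<1$, then $\kappa=d\kappa_1$, where $\kappa_1=\log2/\log\frac2{1-\lambda}$ is the dimension of the middle-$\lambda$ Cantor set.
\end{corollary}
\begin{proof}
A translate of the open cube contains at most one vertex of $K$, so $i^*(K)\ge2^d$. Then \eqref{bounds} with $\omega=1$ gives $\kappa\ge d\kappa_1$.

Conversely, let first $d=1$, $r\le1$ and $\bar m=\mathbf 1_{[-3,3]}$. By \eqref{wn}, $w_{2^k}\ge r(2/(1-\lambda))^k$ for $k\ge1$. So $w_n\le2$ implies $n\le2(2/r)^{\kappa_1}$, and $V_*(r)\ge\lambda(r/2)^{\kappa_1}$. Theorems \ref{main} and \ref{line} give $V_*(r)\le Cr^\kappa$, hence $\kappa\le\kappa_1$. In dimension $d$, the product of $d$ one-dimensional teams, one for each coordinate, gives $v(\sqrt d\,r)\ge cr^{d\kappa_1}$. Thus $\kappa\le d\kappa_1$.
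\end{proof}

\end{document}
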